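# ADAPTIVE FENCE METHODS MATCH ORACLE TUNING IN MIXED MODEL SELECTION

Claude

*Autonomous unpublished manuscript*

The adaptive fence was designed to imitate an oracle who chooses the tuning constant that maximizes the probability of selecting the optimal model. We prove finite-sample inequalities showing that a version of it achieves this aim. The method deletes a small fraction of the levels of each random factor, and selects the last model along a tuning path that recurs, with the same signs, in every subsample. The bounds allow arbitrary crossed or nested designs and any number of candidate models. They involve no sample size, likelihood or variance estimate. For forward selection with at most $T$ steps, the oracle's error probability on a subsample is multiplied by only a power of $\log T$. This holds in linear mixed models with symmetric effects and in generalized linear mixed models with normal covariates, without moment assumptions. For normal data with known covariance, a second fence matches an oracle who knows the optimal dimension $s$, and hence every information criterion at once. The price is a power of $\log s$, which cannot be avoided.

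**1. Introduction.** In 1969 John Hartigan observed that the means of random subsamples bracket the center of a symmetric distribution with a probability that does not depend on the distribution [6]. No variance has to be estimated. A descendant of his idea turns out to suit model selection in mixed models, where even the sample size is in doubt.

Most selection procedures minimize

$$\hat Q_M+\lambda|M|, \tag{1}$$

where $\hat Q_M$ is the minimized lack of fit of model $M$ and $|M|$ is its dimension. Rules for choosing $\lambda$ rely on a sample size and a likelihood. Both are problematic in a model such as

$$y_{ij}=x_{ij}'\beta+u_i+v_j+e_{ij},\qquad i\le m_1,\ j\le m_2, \tag{2}$$

when the random effects and errors have unknown distributions. Generalized linear mixed models (GLMMs) are harder still. Müller, Scealy and Welsh [14] survey the subject.

Jiang, Rao, Gu and Nguyen [8] proposed instead to select the simplest model that satisfies the fence inequality

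$$\hat Q_M\le \hat Q_{\tilde M}+c\,\hat\sigma_{M,\tilde M}, \tag{3}$$

where $\tilde M$ is the best-fitting model; see also [7]. They stated the ideal choice of $c$ explicitly. It maximizes

$$\mathrm P(\text{the model selected with }c\text{ is the optimal model}). \tag{4}$$

Their adaptive fence replaces (4) by the largest bootstrap selection frequency $p^*$ and looks for a peak. Their Theorem 3 shows that some peak is a good one, assuming that the bootstrap estimates (4) uniformly well. It does not tell us how close an actual procedure can come to the maximum of (4).

For independent observations, resampling frequencies were later studied by Bach [1], Meinshausen and Bühlmann [12], Shah and Samworth [19] and Sun, Wang and Fang [21]. Their guarantees require conditions on the design or on the selection probabilities, or concern only rarely selected variables. In high-dimensional regression, the extended BIC [2] chooses $\lambda$ by counting models. Ndaoud and Tsybakov [15] adapt to unknown sparsity, up to constant factors, for designs with independent entries. Gao and Aragam [4] allow correlated designs, using a penalty that depends on the signal strength. However, Roy, Tewari and Zhu [18] show that the difficulty of selection depends on the geometry of the candidates and not only on their number. None of these results compares a procedure with the best tuning for the given design and parameter.

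We make that comparison. The main step is to show that agreement across subsamples needs no correction for the number of candidates, however the random factors are crossed. Sections 2 and 3 describe the procedures. Section 4 states the oracle inequalities and lower bounds, and Section 5 gives examples. Section 6 contains concluding remarks, and Section 7 the proofs.

**2. The adaptive fence with signs.** Consider (2) first. Attach $u_i$ and the errors in row $i$ to that row, and attach $v_j$ to column $j$. These $m_1+m_2$ objects are independent. If some rows and columns are deleted, the remaining table depends only on the objects that survive. We need no other structure.

ASSUMPTION A1. There are independent random elements $\xi_1,\dots,\xi_N$, called *sources*, and known sets $J_i\subset\{1,\dots,N\}$ such that the $i$th observation, including its covariates, is a function of $(\xi_j)_{j\in J_i}$.

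The functions and the distributions of the sources may be unknown. Thus A1 covers linear, generalized linear and nonlinear mixed models, with any pattern of crossing, nesting and empty cells.

2.1. *Subsamples.* Fix $0<\epsilon\le1/2$. Let $R$ contain each source independently with probability $1-\epsilon$, independently of the data. The *subsample* consists of the observations with $J_i\subset R$. In (2) it is a complete table with about $(1-\epsilon)m_1$ rows and $(1-\epsilon)m_2$ columns. Resampling the factors separately goes back at least to Owen's pigeonhole bootstrap [16].

2.2. *Paths.* A *signed model* is a set of terms, each marked $+$ or $-$. A *path* is any rule that computes from a subsample a sequence $M_0=\varnothing,M_1,\dots,M_T$, each member of which is a signed model or is undefined.

For example, run (1), (3) or the lasso at $T$ decreasing values of the tuning constant. Refit each selected model by minimizing its lack of fit $Q_M$, and mark each covariate with the sign of its coefficient. We call this a path with *refitted signs*. A sign is defined only if minimizers exist and all give the coefficient the same strict sign. If any of its signs is undefined, so is $M_t$.

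2.3. *The selection rule.* Draw $B$ independent subsamples. Call $t$ a *peak* if $M_t$ is defined and is the same in all of them. Let $\hat M$ be the model at the last peak.

In the language of [8], this is the conservative choice among the values with $p^*=1$. The signs remove the trivial peak at the full model, because a null coefficient tends to change sign between subsamples. No screening tests or baseline adjustments are needed.

**3. Variations.**

3.1. *Stepwise paths.* A path is *stepwise* if it enters at most $T$ distinct terms one at a time, fixing the sign of each on entry, and $M_t$ consists of the first $t$ signed terms.

The main example is *forward selection*, the first phase of the F-B fence of [8]. It adds the covariate that gives the smallest $\hat Q$, breaking ties by index, and records the sign of its coefficient in the enlarged model. It stops if that sign is undefined. The rule of Section 2.3 then chooses the number of steps.

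3.2. *A fence for normal data.* Suppose that $y\sim N(\mu,V)$ with $V$ known. After multiplying by $V^{-1/2}$ we may take $V=I$. The candidates are any finite list of distinct linear subspaces, with orthogonal projections $P_M$. For data with covariance $\tau I$, put

$$Q^\tau_M(y)=|y-P_My|^2+\tau|M|.$$

Fix $\alpha,\epsilon\in(0,1/3]$ and proceed as follows.

(i) Draw $z\sim N(0,I)$ and set $y_1=y+\sqrt\epsilon z$ and $y_2=y-z/\sqrt\epsilon$. These are independent, with variances $\tau_1=1+\epsilon$ and $\tau_2=1+1/\epsilon$.

(ii) For each available dimension $k$, let $M_k$ minimize $Q_M^{\tau_1}(y_1)$ among the models of that dimension. Let $F_{kl}$ be the Frobenius norm of $P_{M_k}-P_{M_l}$. Call $k$ a *record* if

$$Q^{\tau_1}_{M_l}(y_1)\ge Q^{\tau_1}_{M_k}(y_1)+\epsilon F_{kl}/16\qquad\text{for all }l<k. \tag{5}$$

(iii) For distinct records $k,l$, let $L_{kl}$ be the sum of the distances $F$ between consecutive records from $k$ to $l$. Put

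$$x_{kl}=\log\frac{L_{kl}\log(3F_{kl})}{\alpha F_{kl}},\qquad h_{kl}=F_{kl}\sqrt{x_{kl}}+x_{kl}.$$

Select $M_k$ for the smallest record $k$ such that

$$Q^{\tau_2}_{M_k}(y_2)\le Q^{\tau_2}_{M_l}(y_2)+C_0\tau_2h_{kl}\qquad\text{for all records }l>k. \tag{6}$$

Here $C_0$ is an absolute constant. Since $F_{kl}^2\ge|k-l|\ge1$ and $L_{kl}\ge F_{kl}$, we have $x_{kl}\ge1$.

Step (i) is Gaussian data splitting [10, 17]. Screening followed by independent testing appears in [22]. The comparisons (6) are of Lepski's type [11], with a multiscale correction in the spirit of [3]. The new ingredient is the margin in (5), which forces the records to form a short curve.

**4. Oracle inequalities for the fence and its variations.** For an event $E$ determined by a subsample, write

$$p^*(E)=\mathrm P(E\mid\xi),\qquad \pi_B(E)=\mathrm E\{p^*(E)^B\}.$$

Thus $\pi_B(E)$ is the probability that $E$ occurs in all $B$ subsamples. Define

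$$\theta(\omega)=\max\{3\omega^{\epsilon/2},\ e^{-\epsilon(B-1)/2}\}.$$

LEMMA 1. *Under* A1, $\pi_B(E)\le \mathrm P(E)\,\theta(\pi_B(E))$.

LEMMA 2. *Under* A1, *suppose that $E_+$ and $E_-$ are disjoint and that $p^*(E_+)$ and $p^*(E_-)$ have the same distribution. Then $\pi_B(E_+)\le(2/B)^{\epsilon/4}$.*

The factor $\mathrm P(E)$ in Lemma 1 is what removes multiplicity, since the selection probabilities of the candidates add up to at most one.

Let $S$ be the optimal model with a fixed pattern of signs. For any index $t$, let

$$\eta=\mathrm P(M_t\ne S)$$

be the error probability on one subsample. The oracle in (4) chooses $t$ to minimize $\eta$. For a stepwise path we take $t=|S|$.

THEOREM 1. *Assume* A1.

(i) *For any path, let $\omega$ be the maximum of $\pi_B(M_t=S,\ M_{t'}=M)$ over $t'>t$ and signed models $M\ne S$. Then*

$$\mathrm P(\hat M\ne S)\le B\eta+T\,\theta(\omega).$$

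(ii) *For a stepwise path, let $\omega$ be the maximum of $\pi_B(M_t=S,\ k\text{ enters})$ over signed terms $k\notin S$. Then*

$$\mathrm P(\hat M\ne S)\le B\eta+2(2+\log_2T)\,\theta(\omega).$$

The terms may be fixed or random effects. The quantity $\omega$ concerns one prespecified model or term, so it involves no search. We now bound it for the selection of fixed covariates. A model is *correct* if it contains all the covariates of $S$.

ASSUMPTION A2. Some transformation of the data preserves their distribution and has the following effect, on every subsample and for every correct $M$. It leaves $\hat Q_M$ unchanged and reverses the signs of the fitted coefficients outside $S$.

The transformation need not be known. Section 7.4 verifies A2 in two settings.

*(L) Linear mixed models with symmetric effects.* The covariates are fixed and arbitrary, and $y-X\beta$ is symmetrically distributed. The lack of fit is an even function of $y-X_M\beta_M$ and may contain further parameters. Examples are least squares, least absolute deviations and the normal likelihood with estimated variance components.

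*(G) GLMMs with normal covariates.* Each covariate is measured at the levels of one factor, the observations themselves counting as a factor. Within a factor, the covariate vectors are i.i.d. normal with unknown mean and covariance. The covariates of different factors, the random effects and the errors are independent. The responses depend on the covariates only through those in $S$, and the link and the distributions of the effects are arbitrary. Every candidate has an intercept, and covariates and coefficients enter $Q_M$ only through the linear predictor.

THEOREM 2. *Assume* A1.

(i) *Under* A2, *forward selection satisfies*

$$\mathrm P(\hat M\ne S)\le B\eta+8(2+\log_2T)B^{-\epsilon^2/8}.$$

(ii) *Under* A2, *every path with refitted signs satisfies*

$$\mathrm P(\hat M\ne S)\le B\eta+4TB^{-\epsilon^2/8}+3T\zeta^{\epsilon/2},$$

*where $\zeta$ is the maximum of $\mathrm P(M_t=S,\ M_{t'}=M)$ over $t'>t$ and incorrect signed models $M$.*

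(iii) *Instead of* A2, *suppose that the covariates are fixed and that signs are refitted by least squares. Suppose also that $y-X\beta$ is linear in independent centered variables with finite third moments, each belonging to one source. Then* (ii) *holds with the additional term $CT(B^6\ell)^{\epsilon/8}$. Here $C$ is absolute, and $\ell$ is the largest expected Lyapunov ratio, on a subsample, of a null coefficient in a correct model that the path can produce.*

The Lyapunov ratio of $\sum Y_j$ is $\sum\mathrm E|Y_j|^3/(\sum \mathrm EY_j^2)^{3/2}$. It is taken to be zero if the coefficient is undefined or degenerate. The term $\zeta$ vanishes when the selected sets are nested.

To read (i), let $T\to\infty$ and take $B=\lceil(\log T)^{16/\epsilon^2}\rceil$. The fence is then consistent whenever the oracle's error decays faster than every power of $\log T$. In (ii), a geometric grid covering a polynomial range of tuning constants has logarithmic length, so $B$ may again be polylogarithmic.

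For normal data we can use a stronger oracle, and dispense with grids, signs and subsamples. In the setting of Section 3.2, let $S$ be a candidate containing $\mu$ and let $s=|S|$. For $y\sim N(\mu,\tau I)$ define

$$\eta(\tau)=\mathrm P\{Q_M^\tau(y)\le Q_S^\tau(y)\text{ for some }M\ne S\text{ with }|M|\le s\}.$$

This is the error probability of an oracle who knows $s$. Consider any criterion $|y-P_My|^2+\tau\,\mathrm{pen}(|M|)$ whose penalty increases by at least one per dimension. It errs with probability at least $\eta(\tau)$, even if the penalty depends on the data and on $\mu$. This covers AIC, BIC and their extensions.

THEOREM 3. *There are absolute constants $C_0$ and $C$ such that the following holds for every list of candidates and every $\mu\in S$. If*

$$\eta(1+2\epsilon)\le\left\{\frac{\alpha\epsilon}{\log(s+3)}\right\}^{C/\epsilon^2}, \tag{7}$$

*then the fence* (6) *selects $S$ with probability at least $1-\alpha$.*

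There is no condition on the design, the number of candidates or the size of the coefficients. The oracle's only handicap is the factor $1+2\epsilon$ in the variance.

Finally, the power of $T$ in Theorem 2(ii) and the power of $\log s$ in Theorem 3 are both necessary.

THEOREM 4. *There are sequences of problems of each of the following kinds in which every selection procedure has worst-case error probability at least $1/2-o(1)$.*

(i) *Setting* (L) *with refitted signs, where $T\to\infty$ and every parameter has an index $t$ with $\zeta=0$ and $\eta\le T^{-1/8}$.*

(ii) *The setting of Section 3.2, where every parameter has $\eta(\tau)\le\{\log(s+3)\}^{-c}$ for $1\le\tau\le3$, with $c>0$ absolute.*

**5. Examples.**

5.1. *The crossed layout.* Consider a complete table in setting (G), with identically distributed rows and identically distributed columns. Let $\eta(k_1,k_2)$ be the oracle's error for a $k_1\times k_2$ table. Hoeffding's inequality gives

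$$\eta\le\max_{(1-2\epsilon)m_l\le k_l\le m_l}\eta(k_1,k_2)+e^{-2\epsilon^2m_1}+e^{-2\epsilon^2m_2}.$$

Since $\epsilon$ is arbitrary, the fence can inherit the oracle's signal threshold together with its leading constant.

For instance, take (2) with normal effects and row covariates $x_i\sim N(0,I_p)$. Let $p\to\infty$, $\log p=o(m_1)$ and $m_2/\log\log p\to\infty$. Suppose that the only nonzero coefficient is

$$(1+\kappa)\{2(\sigma_u^2+\sigma_e^2/m_2)(\log p)/m_1\}^{1/2},\qquad\kappa>0.$$

The first least squares step picks the covariate most correlated with the row means. If $\epsilon$ is small enough in terms of $\kappa$, the usual tail bounds for sample correlations give $\eta(k_1,k_2)=O(p^{-c})$. By Theorem 2(i), the fence with $B=\lceil(\log p)^{16/\epsilon^2}\rceil$ is consistent. With $1-\kappa$ in place of $1+\kappa$, Fano's inequality rules out any consistent procedure. The fence attains this threshold without being told the variances or that the effective sample size is $m_1$.

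5.2. *No fixed penalty can replace the fence.* Let $e_1,\dots,e_p$ be the coordinate vectors. Take as candidates the spans of $\{e_1\}$, $\{e_2\}$, $\{e_2,e_3\}$ and $\{e_1,e_j\}$ for $4\le j\le p$. Consider

$$\mu=pe_1\qquad\text{and}\qquad\mu'=pe_2+(\log p)^{1/4}e_3.$$

The oracle's error tends to zero at both means, so the fence (6) is consistent at both if $\alpha\to0$ slowly. A nonrandom penalty needs $\mathrm{pen}(2)-\mathrm{pen}(1)\ge\log p$ at $\mu$. It needs the same difference to be at most $2\sqrt{\log p}$ at $\mu'$. It therefore fails at one of them.

**6. Concluding remarks.** Choosing a tuning constant seems to require the scale of the noise, the effective sample size and the effective number of candidates. Theorems 1 and 2 show that agreement across subsamples can stand in for all three.

The results have limitations. In Theorems 1 and 2 the oracle works on a subsample. This is a slight handicap when every factor has many levels, but a serious one if a few levels are indispensable. We have bounded $\omega$ for fixed covariates, and the selection of variance components needs a separate one-term calculation. Theorem 3 requires a known covariance and an exhaustive search. Our values of $B$ are too large to serve as practical advice, and we report no simulations. We do not know whether the factor $\log T$ in Theorem 2(i) is necessary.

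**7. Proofs.** Below, $c$ and $C$ denote positive absolute constants that may change from line to line.

7.1. *Proof of Lemma* 1. We use Shearer's entropy inequality, as in the tail bound for read-$k$ families [5]. Write $\pi_b=\pi_b(E)$ and assume that $\pi_B>0$. Let $P$ be the law of $\xi$, and let $Q$ have density $p^*(E)^B/\pi_B$ with respect to $P$. The Kullback–Leibler divergence satisfies $D(Q\|P)\le\log(1/\pi_B)$.

By the chain rule, $D(Q\|P)=\sum_jd_j$, where $d_j$ is the expected divergence of the $Q$-law of $\xi_j$ given $\xi_1,\dots,\xi_{j-1}$ from its $P$-law. Since $P$ is a product measure, convexity shows that conditioning on fewer coordinates can only reduce $d_j$. Hence the marginals on $R$ satisfy $D(Q_R\|P_R)\le\sum_{j\in R}d_j$. Averaging over $R$, the two joint laws of $(R,\xi_R)$ have divergence at most $(1-\epsilon)\log(1/\pi_B)$.

The event $E$ has probability $q=\pi_{B+1}/\pi_B$ under the first law and $\pi_1=\mathrm P(E)$ under the second. Data processing gives

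$$q\log(1/\pi_1)-\log2\le(1-\epsilon)\log(1/\pi_B).$$

Suppose that $q\ge1-\epsilon/2$. Since $1-\epsilon\le(1-\epsilon/2)^2$ and $1-\epsilon/2\ge3/4$, we obtain $\pi_B^{1-\epsilon/2}\le2^{4/3}\pi_1$. Thus $\pi_B\le3\pi_1\pi_B^{\epsilon/2}$.

Suppose instead that $q<1-\epsilon/2$. The ratios $\pi_{b+1}/\pi_b$ are nondecreasing by the Cauchy–Schwarz inequality. Hence $\pi_B\le\pi_1q^{B-1}\le\pi_1e^{-\epsilon(B-1)/2}$. ∎

7.2. *Proof of Lemma* 2. We need a case of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [13], and include a proof. Let $r=1-\sqrt{1-\epsilon}\ge\epsilon/2$. For $x>0$,

$$\log\{(1-r)x+r\}\ge(x^r-1)/r-r(x-1). \tag{8}$$

To see this, put $m=(1-r)x+r$. The difference of the two sides vanishes at $x=1$ and has derivative $(1-r)/m+r-x^{r-1}$. For $x<1$ the derivative is nonpositive, because $x^{1-r}\le m\le1$. For $x>1$ it is nonnegative, because $m\le x$ and $(1-r)/x+r\ge x^{r-1}$.

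Let $K_jf=(1-r)f+r\mathrm E_jf$, where $\mathrm E_j$ integrates out $\xi_j$, and let $K=K_1\cdots K_N$. We claim that, for $f$ bounded and bounded away from zero,

$$\mathrm E\log Kf\ge\log\|f\|_r,\qquad\text{where }\|f\|_r=(\mathrm Ef^r)^{1/r}. \tag{9}$$

For $N=1$, normalize so that $\mathrm Ef=1$, and apply (8) together with $\log x\le x-1$. For general $N$, apply the one-source case to $\xi_1$. Concavity of $f\mapsto(\mathrm E_1f^r)^{1/r}$ then gives

$$\mathrm E\log Kf\ge\mathrm E\log K_2\cdots K_N(\mathrm E_1f^r)^{1/r},$$

and (9) follows by induction.

Let $\xi'$ agree with $\xi$ on $R$ and be drawn afresh elsewhere. The operator $K$ is self-adjoint and $(1-r)^2=1-\epsilon$. By Jensen's inequality and (9),

$$\mathrm E\{f(\xi)g(\xi')\}=\mathrm E(Kf\cdot Kg)\ge\|f\|_r\|g\|_r.$$

This extends to indicators by approximation.

The sets $A_\pm=\{p^*(E_\pm)\ge1-\gamma\}$ have a common probability $a$. The vectors $\xi$ and $\xi'$ give the same subsample, on which at least one of $E_+$ and $E_-$ fails. Also, $(R,\xi')$ is distributed as $(R,\xi)$. Therefore

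$$a^{4/\epsilon}\le\mathrm P(\xi\in A_+,\ \xi'\in A_-)\le\mathrm P(\xi\in A_+,\ E_+^c)+\mathrm P(\xi'\in A_-,\ E_-^c)\le2\gamma.$$

Let $\Gamma$ be the minimum of $B$ independent uniform variables, independent of $\xi$. Since $\mathrm E\Gamma=1/(B+1)$, Jensen's inequality gives

$$\pi_B(E_+)=\mathrm P\{p^*(E_+)\ge1-\Gamma\}\le\mathrm E(2\Gamma)^{\epsilon/4}\le(2/B)^{\epsilon/4}.\qquad∎$$

7.3. *Proof of Theorem* 1. With probability at least $1-B\eta$, we have $M_t=S$ in every subsample. Then $t$ is a peak, and an error requires a later peak at a different model.

(i) Fix $t'>t$. The events $E_M=\{M_t=S,\ M_{t'}=M\}$, $M\ne S$, are disjoint. By Lemma 1,

$$\sum_M\pi_B(E_M)\le\theta(\omega)\sum_M\mathrm P(E_M)\le\theta(\omega).$$

Summing over $t'$ proves (i).

(ii) Let $E_{k,d}$ be the event that $M_t=S$ and the signed term $k$ enters during the next $d$ steps. Then $\sum_k\mathrm P(E_{k,d})\le d$. Let $N_d$ count the $k$ for which $E_{k,d}$ occurs in all $B$ subsamples. Lemma 1 gives $\mathrm EN_d\le d\,\theta(\omega)$, so

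$$\mathrm P(N_d>d/2)\le2\theta(\omega).$$

Suppose that $M_t=S$ in every subsample and that $t+j$ is a peak, with $j\ge1$. If $d$ is the power of two in $[j,2j)$, then $N_d\ge j>d/2$. There are at most $2+\log_2T$ possible values of $d$. ∎

7.4. *Proof of Theorem* 2. We first verify A2 in the two settings. In (L), replace $y$ by $2X\beta-y$, which preserves the distribution. In a correct model, the coefficient vector $2\beta-b$ now gives the negative of the residual formerly given by $b$. Thus $\hat Q_M$ is unchanged and the null coefficients change sign.

In (G), write each covariate $k\notin S$ as $x_k=g_k+z_k$. Here $g_k$ is its population regression on the intercept and on the covariates of $S$ that belong to the same factor. The $z_k$ are jointly centered normal and independent of $(y,X_S)$. Hence replacing all such $x_k$ by $2g_k-x_k$ preserves the distribution of the data. A correct model has the same linear predictors as before, with its coefficients outside $S$ negated.

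We use below that

$$\theta\{(2/B)^{\epsilon/4}\}\le4B^{-\epsilon^2/8}. \tag{10}$$

(i) Fix a covariate $k$ outside $S$. Let $E_\pm$ be the event that forward selection, started from $S$ and run for $T-|S|$ steps, enters $k$ with sign $\pm$. These events are disjoint, and the transformation in A2 exchanges them. On $\{M_t=S\}$ the actual path continues exactly as this one does. Lemma 2 therefore gives $\omega\le(2/B)^{\epsilon/4}$. Apply Theorem 1(ii) and (10).

(ii) Consider the event $\{M_t=S,\ M_{t'}=M\}$ with $M\ne S$.

- If $M$ is incorrect, its $\pi_B$ is at most $\zeta$.
- If $M$ has the same covariates as $S$, the event is empty, because the two refits coincide.
- Otherwise $M$ is correct and contains a covariate $k$ outside $S$. The event then implies that the coefficient of $k$ in the fixed model $M$ has a specified sign. By A2 and Lemma 2, its $\pi_B$ is at most $(2/B)^{\epsilon/4}$.

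Apply Theorem 1(i) and (10).

(iii) Only the last case changes. Condition on $R_1,\dots,R_B$. We may assume that all $B$ coefficients are defined and nondegenerate, since otherwise the event has probability zero. Standardize them as $Y_b=\sum_ja_{bj}w_j$, where the $w_j$ are the underlying independent variables and the specified sign is taken to be positive.

Choose a smooth $\phi$ with $1_{[0,\infty)}\le\phi\le1_{(-1,\infty)}$. For $h>0$, the third derivative of $\prod_b\phi(Y_b/h)$ in $w_j$ is bounded by $Ch^{-3}B^2\sum_b|a_{bj}|^3$. Replace the $w_j$, one at a time, by centered normal variables with the same variances, and call the resulting coefficients $Y_b'$. Taylor's theorem, followed by averaging over the subsamples, gives

$$\mathrm P(\text{all }Y_b>0)\le\mathrm P(\text{all }Y_b'>0)+Bh+CB^3\ell/h^3.$$

Lemma 2 bounds the first term on the right by $(2/B)^{\epsilon/4}$. With $h=B^{1/2}\ell^{1/4}$, the other terms add up to at most $C(B^6\ell)^{1/4}$. The result follows because $x\mapsto x^{\epsilon/2}$ is subadditive. ∎

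7.5. *Proof of Theorem* 3. Let $g$ be a standard normal vector and $A$ a symmetric matrix. Put $W=2b'g+g'Ag-\operatorname{tr}A$, which has variance $\sigma^2=4|b|^2+2\|A\|_F^2$. Diagonalizing $A$ shows that $\mathrm EW^4\le15\sigma^4$, and that $\log\mathrm Ee^{\lambda W}\le\lambda^2\sigma^2$ for $|\lambda|\le1/(4\|A\|_{\rm op})$. Consequently,

$$\mathrm P(\pm W>h)\le\exp[-c\min\{h^2/\sigma^2,\ h/\|A\|_{\rm op}\}], \tag{11}$$

$$\mathrm P(W\le-\sigma/16)\ge1/256. \tag{12}$$

For (12), Hölder's inequality gives $\mathrm EW^-=\mathrm E|W|/2\ge\sigma/8$, whereas $\mathrm EW^-\le\sigma/16+\sigma\,\mathrm P(W\le-\sigma/16)^{1/2}$.

LEMMA 3. *Let $P_0,P_1,\dots$ be finitely many projections with distinct ranks. Put*

$$F_i=\|P_i-P_0\|_F,\qquad L_i=\sum_{j=1}^i\|P_j-P_{j-1}\|_F,\qquad x_i=\log\frac{L_i\log(3F_i)}{\alpha F_i}.$$

*With probability at least $1-\alpha/8$, for all $i\ge1$,*

$$|g'(P_i-P_0)g-\operatorname{tr}(P_i-P_0)|\le C(F_i\sqrt{x_i}+x_i).$$

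PROOF. For integers $a,b\ge0$, consider the class of indices with $2^a\le F_i<2^{a+1}$ and $2^b\le L_i/F_i<2^{b+1}$. Put $x=\log\{C_1(a+1)^22^b/\alpha\}$, where $C_1$ is a large absolute constant. Then $x\le Cx_i$ throughout the class.

The values $L_i$ in the class lie in $[0,2^{a+b+2}]$. Cover this range by at most $5\cdot2^bx$ intervals of length $2^a/x$. In each interval that meets the class, choose one representative. By (11), its centered quadratic form exceeds $C(2^a\sqrt x+x)$ in absolute value with probability at most $2e^{-3x}$.

Also by (11), each increment of the quadratic forms has sub-exponential norm at most $C\|P_j-P_{j-1}\|_F$. The sum of the absolute increments within one interval thus has such norm at most $C2^a/x$. It exceeds $C2^a$ with probability at most $2e^{-3x}$.

The failure probability for the class is therefore at most $20\cdot2^bxe^{-3x}\le20e^{-x}$. For large $C_1$, the sum over $a$ and $b$ is at most $\alpha/8$. ∎

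We return to the theorem. Put

$$x_0=\log\frac{\log(s+3)}{\alpha\epsilon},\qquad H=C_2\epsilon^{-2}x_0,$$

where $C_2$ is the constant in (7), to be chosen last. Thus $\eta(1+2\epsilon)\le e^{-H}$. For a candidate $M$, write $A_M=P_S-P_M$, $F_M=\|A_M\|_F$ and $\delta_M=|\mu-P_M\mu|$. Then $\|A_M\|_{\rm op}\le1$ and $\mu'A_M\mu=|A_M\mu|^2=\delta_M^2$. Define

$$D_M^\tau(y)=Q_M^\tau(y)-Q_S^\tau(y)=y'A_My-\tau\operatorname{tr}A_M.$$

*Step* 1: *$M_s=S$ and $s$ is a record.* If this fails, there is a model $M\ne S$, determined by $y_1$, with $|M|\le s$ and $D_M^{\tau_1}(y_1)\le\epsilon F_M/16$. For independent $g$, the difference

$$D_M^{1+2\epsilon}(y_1+\sqrt\epsilon g)-D_M^{\tau_1}(y_1)$$

is, given $y_1$, of the form $W$ with $\sigma\ge\epsilon F_M$. By (12), the oracle then errs on $y_1+\sqrt\epsilon g$ with conditional probability at least $1/256$. Hence the assertion fails with probability at most $256e^{-H}\le\alpha/8$.

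*Step* 2: *every $M$ with $|M|<s$ satisfies*

$$\delta_M^2\ge\max\{H/2,\ F_M\sqrt H/4\}. \tag{13}$$

Let $\tau=1+2\epsilon$ and $E=\{D_M^\tau\le0\}$. Under $N(\mu,\tau I)$, the event $E$ has probability at most $e^{-H}$. Under $N(P_M\mu,\tau I)$, the mean of $D_M^\tau$ is nonpositive, so $E$ has probability at least $2^{-8}$ by (12). The Cauchy–Schwarz inequality gives $2^{-16}\le e^{-H+\delta_M^2}$, and hence $\delta_M^2\ge H/2$. This proves (13) when $F_M^2\le H$.

Now let $F_M^2>H$, put $\rho=\sqrt H/(4F_M)$, and suppose that $\delta_M^2<\rho F_M^2$. Under $N(\mu,\tau(I-\rho A_M))$, the mean of $D_M^\tau$ is $\delta_M^2-\tau\rho F_M^2<0$. The likelihood ratio of this law with respect to $N(\mu,\tau I)$ has second moment

$$\det(I-\rho^2A_M^2)^{-1/2}\le e^{\rho^2F_M^2}=e^{H/16}.$$

As before, $2^{-16}\le e^{-15H/16}$, which is false for large $C_2$.

*Step* 3: *the records form a short curve.* For each integer $a$, choose a model $N_a$ of least dimension among those with $|M|<s$ and $\delta_M^2\le2^a$, if there is one. These models are not random. By (13), $2^a\ge H/2$ and $F_{N_a}^2\le\min\{16\cdot4^a/H,\ 2s\}$. By (11),

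$$\sum_a\mathrm P\{D_{N_a}^{\tau_1}(y_1)>2^{a+1}\}\le\sum_a\exp[-c\min\{2^a,\ 4^a/F_{N_a}^2\}].$$

Each term with $2^a\le s$ is at most $e^{-cH}$, and each remaining term is at most $e^{-c2^a}$. The sum is therefore at most $C\log(s+3)e^{-cH}\le\alpha/8$.

Exclude these events and the failure event of Step 1. Let $k<s$ be a record, write $\delta_k=\delta_{M_k}$, and choose $a$ with $2^{a-1}<\delta_k^2\le2^a$. Then $|N_a|\le k$, so $M_k$ fits at least as well as $N_a$. Adding (5) over consecutive records from $k$ to $s$ gives

$$\epsilon L_{ks}/16\le D_{M_k}^{\tau_1}(y_1)\le D_{N_a}^{\tau_1}(y_1)\le4\delta_k^2. \tag{14}$$

*Step* 4: *the fence.* Condition on $y_1$ and write $y_2=\mu+\sqrt{\tau_2}g$. For every record $k\ne s$,

$$D_{M_k}^{\tau_2}(y_2)=\delta_k^2+2\sqrt{\tau_2}\,\delta_kZ_k+\tau_2(g'A_{M_k}g-\operatorname{tr}A_{M_k}),$$

where $Z_k$ is standard normal, or zero if $\delta_k=0$. A union bound shows that, with probability at least $1-\alpha/8$,

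$$Z_k^2\le2\log(C|k-s|^2/\alpha)\le Ch_{ks}\qquad\text{for all records }k\ne s.$$

Here we used $|k-s|\le F_{ks}^2$. Apply Lemma 3 to the records on each side of $s$. With conditional probability at least $1-3\alpha/8$,

$$D_{M_k}^{\tau_2}(y_2)\ge\delta_k^2/2-C_0\tau_2h_{ks}\qquad\text{for all records }k\ne s. \tag{15}$$

This determines the absolute constant $C_0$, which does not depend on $C_2$.

By (15), the record $s$ satisfies (6). A record $k<s$ violates (6) with $l=s$ provided that $\delta_k^2>4C_0\tau_2h_{ks}$. To check this, put $\chi=\delta_k^2/F_{ks}$, so that $\sqrt H/4\le\chi\le\delta_k^2$. From (14) and $F_{ks}^2\le2s$ we obtain $x_{ks}\le4x_0+\log\chi$. Together with (13) and $x_0\ge\log(1/\epsilon)$, this gives

$$\frac{h_{ks}}{\delta_k^2}\le\frac{\sqrt{4x_0+\log\chi}}{\chi}+\frac{4x_0+\log\delta_k^2}{\delta_k^2}\le C\epsilon\sqrt{\frac{\log C_2}{C_2}}.$$

Since $\tau_2\le2/\epsilon$, the required inequality holds for large $C_2$. The excluded events have total probability less than $\alpha$. ∎

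7.6. *Proof of Theorem* 4. In each part we construct a mixture of nonzero means whose likelihood ratio against $\mu=0$ has variance tending to zero. The errors under $\mu=0$ and under the mixture then add up to at least $1-o(1)$. At $\mu=0$ the oracle makes no error.

(i) Take $T$ groups, each of $m$ independent normal observations with variance $m$, and let each error be a source. Let $1_k$ be the indicator of group $k$. Use the covariates $x_1=1_1$ and $x_k=1_k-\kappa1_{k-1}$, and let $M_t$ be $\{1,\dots,t\}$ with least squares signs. The sets are nested, so $\zeta=0$.

The $t$th alternative is $\mu=b1_t$, with $b^2=\frac12\log T$. Its nonzero coefficients are $b\kappa^{t-k}$ for $k\le t$, and their estimates are $\sum_{l=k}^t\kappa^{l-k}\bar y_l$. As $m,\kappa\to\infty$, the oracle's error tends to

$$\Phi(-b\sqrt{1-\epsilon})\le\tfrac12T^{-1/8}.$$

Thus $\eta\le T^{-1/8}$ for large $m$ and $\kappa$. The uniform mixture over $t$ has likelihood ratio variance $(e^{b^2}-1)/T\le T^{-1/2}$.

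(ii) We adapt Spokoiny's lower bound for adaptive testing [20]. Take disjoint blocks of coordinates $I_1,\dots,I_N$ with $|I_i|=2^{N+i}$. The candidates are $\{0\}$ and, for each $i$, the vectors supported on $I_1\cup\dots\cup I_i$. An alternative of type $i$ has entries $\pm b_i$ on $I_i$ and zeros elsewhere, where $|I_i|b_i^4=\log N$.

Every smaller candidate then has $\delta^2=(|I_i|\log N)^{1/2}$. As blocks are removed one at a time, the centered variables $D_M^\tau-\delta^2$ form a martingale with final variance at most $C|I_i|$. Doob's inequality and the bound on $\mathrm Ee^{\lambda W}$ in Section 7.5 give $\eta(\tau)\le N^{-c}$. Since $\log(s+3)\le CN$, this is the stated bound for large $N$, after reducing $c$.

Choose $i$ and the signs uniformly at random. The likelihood ratio is an average of $N$ independent variables with mean one and second moments $\cosh(b_i^2)^{|I_i|}\le\sqrt N$. Its variance is at most $N^{-1/2}$. ∎
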